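# Exact Asymptotic Minimax Risk for Integral Curves in High Order Tensor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In high angular resolution diffusion imaging, neural fibers are modeled as integral curves driven by a tensor field that is observed with noise at $n$ random points of $\mathbb R^d$. For twice differentiable fields, Banerjee (2020) gives local and global minimax lower bounds of order $n^{-2/(d+3)}$ with unspecified positive constants. We identify the limit of the normalized minimax risk, both local and global, for every Hölder smoothness $\beta>1$ and for continuous monotone losses of polynomial growth. The risk is taken over shrinking neighborhoods of a smooth field whose fibers are simple and meet in finitely many points. The design density and the noise law are known. The limit is the minimax value of a white noise experiment on the normal spaces of the fibers. When smoothness is measured in the Fisher norm, the local quadratic risk factors into a universal constant and an explicit integral along the fiber. In that case, for $d=3$ and $\beta=2$, we determine the smallest asymptotic 95% error radius to within 3%.

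## 1 Introduction

High angular resolution diffusion imaging (HARDI) measures the diffusion of water in the brain along many directions. The measurements at a location are summarized by a symmetric tensor of high order, which can represent several crossing fibers. A fiber is traced by following a direction extracted from this tensor. Since the measurements are noisy, one would like to know the smallest tracing error that any method can achieve.

### 1.1 Model

As in Carmichael and Sakhanenko (2015), the observations are
$$Y_i=BD(X_i)+\Sigma^{1/2}(X_i)\xi_i,\qquad i=1,\dots,n.\tag{1}$$
Here $X_i\in G\subset\mathbb R^d$ with $d\ge2$, $D$ is a super-symmetric tensor field written as a vector, and the matrix $B$ is determined by the gradient directions. For $r=1,\dots,R$, the $r$-th fiber starts at a given point $a_r$ and follows the $r$-th unit pseudo-eigenvector of $D$ during the time interval $[0,T]$.

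### 1.2 Review of minimax bounds

Koltchinskii, Sakhanenko and Cai (2007) estimated integral curves of a noisy vector field at the rate $n^{-2/(d+3)}$, and Sakhanenko (2010, 2011) proved lower bounds of that order. Carmichael and Sakhanenko (2015) obtained the same rate in model (1).

The closest work to ours is the dissertation of Banerjee (2020); see also Banerjee, Sakhanenko and Zhu (2023). Its Theorems 2 and 3 are local lower bounds, for projections of the error at a fixed time and for the distance to a region. Its Theorems 4 and 5 are global lower bounds in $L_p$ and uniform norms, and its Theorem 6 states upper bounds of the same order. Each lower bound asserts that a lower limit is positive. Optimizing the constants for both kinds of risk is proposed as an open direction in its Chapter 4.

More recently, Chang, Hu and Mostajeran (2026) and Oh and Sakhanenko (2026) derived limit laws and inference procedures for estimated curves. Chen and Gao (2025) obtained minimax rates for integrals over submanifolds. To our knowledge, no exact minimax constant is known for the curves in model (1).

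Under the assumptions of Section 2, we replace the positive lower limit by an exact limit, for local and global risks and every $\beta>1$. The proof uses several classical ideas:

- limit experiments and one-step estimation (Le Cam, 1986; Bickel et al., 1993);
- renormalization (Donoho and Low, 1992);
- hardest subproblems (Donoho and Liu, 1991; Donoho, 1994).

The main difficulty is the upper bound. The fiber must first be located, and the local parameter set is neither bounded nor smooth along the fiber. We reduce this set to a compact one by averaging along the fiber and applying a logarithmic cutoff across it.

Section 2 contains the assumptions and the theorems. Section 3 evaluates the constants in dimension three, and Section 4 discusses the results. All proofs are in Section 5.

### 1.3 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the supremum norm, $\operatorname{osc}(u,\epsilon)$ for the modulus of continuity of $u$, and $\bar\Phi$ for the standard normal tail. Fix $\beta=l+\alpha$ with an integer $l\ge1$ and $0<\alpha\le1$. For a scalar or vector valued function on a Euclidean space, put
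$$[g]_\beta=\sup_{|e|=1}\ \sup_{x\ne x'}\frac{|\partial_e^lg(x)-\partial_e^lg(x')|}{|x-x'|^\alpha}.$$
Throughout,
$$k=d-1,\qquad h=n^{-1/(2\beta+k)},\qquad \rho_n=h^\beta,\qquad \kappa=\frac{2\beta}{2\beta+k}.$$
Thus $n\rho_n^2h^k=1$, and $\rho_n=n^{-2/(d+3)}$ when $\beta=2$.

The $R$ fibers are treated as one function on $S$, the disjoint union of $R$ copies of $[0,T]$. An integral $\int_0^t$ is taken within the copy that contains $t$.

## 2 Assumptions and main results

### 2.1 Assumptions

**(A1)** $G$ is bounded and open, and the $X_i$ are i.i.d. with a continuous positive density $p$ on $G$. The field $\Sigma$ is continuous and positive definite, and $B$ has full column rank.

**(A2)** The $\xi_i$ are i.i.d. and independent of the design, with mean zero and identity covariance. They have a density $f$ such that $\sqrt f$ has a square integrable weak gradient. We put $\ell=-\nabla f/f$ and $I_f=\mathbb E\,\ell(\xi)\ell(\xi)^T$.

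**(A3)** The tensor field is $x\mapsto D(x,\theta(x))$, where $\theta$ is unknown. The map $D(x,z)$ is $C^\infty$ for $x\in G$ and $z$ near $0\in\mathbb R^q$, and $\partial_zD(x,0)$ has rank $q$.

**(A4)** Let $V_r(x,z)$ be the $r$-th unit pseudo-eigenvector of $D(x,z)$. The *central fiber* $\gamma_r$, which solves $\gamma_r'=V_r(\gamma_r,0)$ with $\gamma_r(0)=a_r$, is injective on $[0,T]$ and lies in $G$. The map $V_r$ is $C^\infty$ near $\gamma_r([0,T])\times\{0\}$. Any two central fibers have finitely many common points.

Everything except $\theta$ is known. The parameter class is
$$\Theta(\delta)=\{\theta:\mathbb R^d\to\mathbb R^q:\ [\theta]_\beta\le1,\ \|\theta\|\le\delta\}.$$
We write $x_\theta\in C(S;\mathbb R^d)$ for the fibers of the fields $v_\theta(x)=V_r(x,\theta(x))$, and $\gamma=x_0$.

The choice $D(x,z)=D_0(x)+Lz$ gives a Hölder ball of radius $L$ around $D_0$. For $\beta=2$ this is a neighborhood of the kind used in Theorem 5 of Banerjee (2020). A rank constraint is imposed by letting $z$ be local coordinates on the manifold of rank $R$ tensors. The smoothness of $V_r$ in (A4) takes the place of the nondegeneracy condition on pseudo-eigenvectors in that work.

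A *loss* is a function $w(u)=w_0(\|u\|_*)$. Here $\|\cdot\|_*$ is a continuous seminorm on $C(S;\mathbb R^d)$, and $w_0\ge0$ is continuous, nondecreasing and of at most polynomial growth. Projections at fixed times give local risks, while $L_p$ and uniform norms give global risks. Estimators may be randomized. This costs nothing asymptotically, because one unused design point can supply the randomization.

### 2.2 Main results

Put $\mu(x,z)=\Sigma^{-1/2}(x)BD(x,z)$ and $\dot\mu=\partial_z\mu$. For $s\in S$, evaluate the following matrices at $(\gamma(s),0)$:
$$A(s)=\partial_xV_r,\qquad b(s)=\partial_zV_r,\qquad \Omega(s)=p\,\dot\mu^TI_f\,\dot\mu.$$
Let $U(t,s)$ be the fundamental matrix of $u'=Au$.

In the *limit experiment* one observes
$$d\mathbb Y(s,y)=g(s,y)\,ds\,dy+\Omega(s)^{-1/2}dW(s,y),\qquad (s,y)\in S\times\mathbb R^k,\tag{2}$$
where $W$ is standard $\mathbb R^q$-valued white noise. The parameter set $\mathcal G$ consists of the bounded measurable $g$ with bounded support such that $[g(s,\cdot)]_\beta\le1$ for every $s$. The quantity to be estimated is
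$$\Lambda g(t)=\int_0^tU(t,s)b(s)g(s,0)\,ds.$$
Write $\langle g,g'\rangle_\Omega=\iint g^T\Omega g'$. Following Le Cam, we define the minimax *value* of this problem through its finite subproblems:
$$\mathfrak R(w)=\sup_{F\subset\mathcal G\text{ finite}}\ \inf_{\hat u}\ \max_{g\in F}\ \mathbb E_g\,w(\hat u-\Lambda g).\tag{3}$$

**Theorem 1.** *Assume (A1)–(A4) and $\beta>1$. Let $\delta_n\to0$ and $\delta_n/\rho_n\to\infty$. Then for every loss $w$,*
$$\lim_{n\to\infty}\ \inf_{\hat x}\ \sup_{\theta\in\Theta(\delta_n)}\mathbb E_\theta\,w\Big(\frac{\hat x-x_\theta}{\rho_n}\Big)=\mathfrak R(w)<\infty.$$
*The limit is positive if $w_0\not\equiv0$ and $\|\Lambda g\|_*>0$ for some $g\in\mathcal G$.*

The sequence $\delta_n$ may tend to zero arbitrarily slowly. Hence the same value results from fixed neighborhoods $\Theta(\delta)$, when the upper or lower limit in $n$ is followed by $\delta\to0$.

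For local risks the value can be reduced further. Fix $t_r\in(0,T]$ and $e_r\in\mathbb R^d$, and take
$$\|u\|_*^2=\sum_{r=1}^R\langle e_r,u_r(t_r)\rangle^2.\tag{4}$$
On the $r$-th copy of $[0,T]$ put $c(s)=b(s)^TU(t_r,s)^Te_r\,\mathbf 1\{s\le t_r\}$.

The *scalar problem* is to estimate $\phi(0)$ from $\phi(y)dy+dW(y)$ on $\mathbb R^k$, where $\phi$ belongs to $\mathcal H=\{\phi\in L_2(\mathbb R^k):[\phi]_\beta\le1\}$. Let $\mathfrak r$ be its value under squared error, defined as in (3). This number depends only on $\beta$ and $d$.

**Theorem 2.** *In the setting of Theorem 1, take the seminorm (4). Suppose that $c$ does not vanish identically on any fiber and that $\Omega(s)c(s)=\omega(s)c(s)$ for a positive function $\omega$. Integrating along the $r$-th fiber, put*
$$\mathcal C_r=\Big(\int_0^{t_r}|c(s)|^{\frac{2\beta+k}{\beta+k}}\,\omega(s)^{-\frac{\beta}{\beta+k}}\,ds\Big)^{\frac{\beta+k}{2\beta+k}}.$$
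*Then $\mathfrak R(w)$ is the value of estimating $(\mathcal C_r\phi_r(0))_{r\le R}$ from $R$ independent scalar problems with the loss $w_0(|\cdot|)$. In particular,*
$$\lim_{n\to\infty}\rho_n^{-2}\inf_{\hat x}\sup_{\theta\in\Theta(\delta_n)}\mathbb E_\theta\sum_{r=1}^R\langle e_r,\hat x_r(t_r)-x_{\theta,r}(t_r)\rangle^2=\mathfrak r\sum_{r=1}^R\mathcal C_r^2.$$

The eigenvector condition holds for all $t_r$ and $e_r$ if $\dot\mu^TI_f\dot\mu=L(x)^2\,\mathrm{Id}$ at $z=0$. This means that smoothness is measured in the Fisher norm of one observation, with radius $L(x)$. When $\Sigma$ is smooth, it can always be arranged by a linear change of the coordinates $z$.

The scalar problem is governed by the optimal recovery constant
$$A_*=\sup\{\phi(0):\phi\in\mathcal H,\ \|\phi\|_2\le1\}.$$

**Corollary 1.** *We have $0.8\le\mathfrak r/\big(A_*^2\kappa^\kappa(1-\kappa)^{1-\kappa}\big)\le1$. Moreover, under the conditions of Theorem 2 with $R=1$, for every $z>0$ all limit points of*
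$$\inf_{\hat x}\sup_{\theta\in\Theta(\delta_n)}\mathbb P_\theta\big(|\langle e_1,\hat x(t_1)-x_\theta(t_1)\rangle|>\rho_n\mathcal C_1A_*z^\kappa\big)$$
*lie between $\bar\Phi(z)$ and $\bar\Phi(z)+\bar\Phi\big((2-\kappa)z/\kappa\big)$.*

The last theorem concerns connectivity. A typical $\varphi$ is the distance to a region of interest.

**Theorem 3.** *In the setting of Theorem 1, let $\varphi:\mathbb R^d\to\mathbb R$ be Lipschitz. Suppose that each $\varphi\circ\gamma_r$ has a unique minimizer $t_r\in(0,T]$ and that $\varphi$ is $C^1$ near $\gamma_r(t_r)$. Put $\mathfrak m(x)=(\min_t\varphi(x_r(t)))_{r\le R}$. Then*
$$\lim_{n\to\infty}\inf_{\hat{\mathfrak m}}\sup_{\theta\in\Theta(\delta_n)}\mathbb E_\theta\,w_0\big(|\hat{\mathfrak m}-\mathfrak m(x_\theta)|/\rho_n\big)=\mathfrak R(w),$$
*where $w$ is built from (4) with $e_r=\nabla\varphi(\gamma_r(t_r))$.*

### 2.3 Parametric subclass of tensors

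Choose orthonormal bases $E(s)$ of $\gamma'(s)^\perp$ that solve $E'=-\gamma'\gamma''^TE$. Call $s\in S$ a *crossing time* if $\gamma(s)$ lies on another central fiber.

Call $g\in\mathcal G$ *regular* if it is $C^\infty$, satisfies $\sup_s[g(s,\cdot)]_\beta<1$, and vanishes for $s$ near the endpoints and the crossing times. For regular $g$ and large $n$, define
$$\theta_g\big(\gamma(s)+hE(s)y\big)=\rho_n\,g(s,y)\tag{5}$$
on the support of $g$, and $\theta_g=0$ elsewhere. The lower bound uses only the smooth tensor fields $D(x,\theta_g(x))$.

## 3 Example

Let $d=3$, $\beta=2$ and $R=1$, so that $\rho_n=n^{-1/3}$ and $\kappa=2/3$. Measure smoothness in the Fisher norm with radius $L$. Then $\sigma(s)=|c(s)|/L(\gamma(s))$ is the Cramér–Rao standard deviation, for one observation at $\gamma(s)$, of the direction error propagated to time $t_1$. Theorem 2 gives
$$\mathcal C_1=\Big(\int_0^{t_1}\sqrt{L\sigma^3/p}\;ds\Big)^{2/3}.$$

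By scaling, $A_*^{-3}=\inf\{\|\phi\|_2^2:\phi\in\mathcal H,\ \phi(0)=1\}$. The even part of such a $\phi$ is at least $1-|y|^2/2$, so $\|\phi\|_2^2\ge2\pi/3$. On the other hand, consider the function equal to $1-|y|^2/2$ for $|y|\le1$ and to $(2-|y|)_+^2/2$ for $|y|\ge1$. It belongs to $\mathcal H$ and has $\|\phi\|_2^2=0.7\pi$. Therefore
$$0.7689\le A_*\le0.7816,\qquad 0.25\le\mathfrak r\le0.33.$$

Now apply the second part of Corollary 1. Asymptotically, no estimator keeps the projected error below $1.07\,\mathcal C_1n^{-1/3}$ with probability 95% over the whole class. Some estimator does so with the radius $1.10\,\mathcal C_1n^{-1/3}$.

## 4 Remarks and Discussion

The imaging protocol enters (3) only through $\Omega$. Increasing $\Omega$ in the matrix order cannot increase $\mathfrak R(w)$, since noise can be added. Thus $\mathfrak R(w)$ compares protocols without reference to a particular tracing method. The proof of Theorem 2 also shows that the hardest perturbations have a width proportional to $(|c(s)|/\omega(s))^{1/(\beta+k)}$, which in general varies along the fiber.

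The exact limit requires some assumptions that the rate bounds of Banerjee (2020) do not make. The center of the neighborhood is $C^\infty$, and the estimator uses $\Sigma$ and $f$. It also uses $\beta$, and it is not designed for computation.

For global losses we identify the limit by (3) but do not have a closed form. For local losses, what remains is the classical scalar problem; see Donoho and Liu (1991) and Young (2026) for bounds on its risk.

## 5 Proofs

Write $\Theta_n=\Theta(\delta_n)$, and let $G_0\subset G$ be a compact neighborhood of the central fibers. We take $n$ large. All constants $C$ and remainder terms are uniform over fields in $\Theta_n$.

If $[\theta]_\beta\le2$ and $|\theta|\le\tau$ on the ball of radius $\tau^{1/\beta}$ around $x$, Taylor's formula gives
$$|\nabla^j\theta(x)|\le C\tau^{1-j/\beta},\qquad j\le l.\tag{6}$$
Hence the fields in $\Theta_n$ tend to zero in $C^1$, and $x_\theta\to\gamma$ in $C^2$.

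Put $w_K(u)=w_0(\|u\|_*\wedge K)$. This truncated loss is bounded and uniformly continuous. For a finite $F$ with $M=\max_F\|\Lambda g\|_*$, a decision with $\|\hat u\|_*>2M$ can be replaced by $0$ without increasing any loss. So $w$ and $w_{3M}$ have the same minimax risk on $F$, and
$$\mathfrak R(w)=\sup_K\mathfrak R(w_K).\tag{7}$$

The laws of (2) under $g$ and $g'$ are within $\|g-g'\|_\Omega$ in total variation. For a truncated loss, replacing $g$ by $g'$ therefore changes the risk of any rule by at most
$$\|w\|\,\|g-g'\|_\Omega+\operatorname{osc}(w,\|\Lambda g-\Lambda g'\|).\tag{8}$$

By (6), each $g\in\mathcal G$ is Lipschitz in $y$, uniformly in $s$. Multiply $g$ by a constant slightly below one, set it to zero near the endpoints and crossing times, and mollify it. The result is regular and approximates $g$ in both terms of (8). So the supremum in (3) may be restricted to regular functions.

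### 5.1 Constructed parametric subclass

For $\tilde\theta\in\Theta_n$ put
$$\tilde x=x_{\tilde\theta},\qquad \tilde A=\nabla v_{\tilde\theta}(\tilde x),\qquad \tilde b=\partial_zV_r(\tilde x,\tilde\theta(\tilde x)).$$
For $m\in C(S;\mathbb R^q)$, let $\tilde{\mathcal L}m$ be the solution $u$ of
$$u(t)=\tilde b(t)m(t)+\int_0^t(\tilde Au-\tilde b'm)\,ds.$$
If $m$ is absolutely continuous and $m(0)=0$, this says that $u'=\tilde Au+\tilde bm'$ and $u(0)=0$.

Write $\mathcal L$ for the operator at $\tilde\theta=0$, so that $\Lambda g=\mathcal L\int_0^\cdot g(s,0)ds$. Since $\tilde A\to A$ uniformly and $\tilde b\to b$ in $C^1$, we have $\tilde{\mathcal L}\to\mathcal L$ in operator norm.

**Lemma 1.** *Let $\theta,\tilde\theta\in\Theta_n$ and $\tau=\sup_{G_0}|\theta-\tilde\theta|$. Then $\|x_\theta-\tilde x\|\le C\tau$ and*
$$\Big\|x_\theta-\tilde x-\tilde{\mathcal L}\int_0^\cdot(\theta-\tilde\theta)(\tilde x(s))\,ds\Big\|\le C\big(\tau^2+\tau^{1-1/\beta}\|x_\theta-\tilde x\|\big).$$

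*Proof.* The first bound is Gronwall's inequality. By (6), $|\nabla v_\theta-\nabla v_{\tilde\theta}|\le C\tau^{1-1/\beta}$ near the fibers. Also, $\nabla v_\theta$ is Hölder of order $\min(1,\beta-1)\ge1-1/\beta$. With $\Delta=x_\theta-\tilde x$ we obtain
$$v_\theta(x_\theta)-v_\theta(\tilde x)=\tilde A\Delta+O(\tau^{1-1/\beta}|\Delta|),\qquad v_\theta(\tilde x)-v_{\tilde\theta}(\tilde x)=\tilde b\,(\theta-\tilde\theta)(\tilde x)+O(\tau^2).$$
The two left sides add up to $\Delta'$. Apply Gronwall's inequality again. ∎

**Lemma 2.** *Let $F$ be a finite set of regular functions. For $g\in F$ and large $n$, we have $\theta_g\in\Theta_n$, and $(x_{\theta_g}-\gamma)/\rho_n\to\Lambda g$ uniformly. Under $\theta=0$, the likelihood ratios of $(\theta_g)_{g\in F}$ converge jointly in law to those of $F$ in (2) under $g=0$.*

*Proof.* Clearly $\|\theta_g\|\le C\rho_n\le\delta_n$. The coordinates $(s,y)$ in (5) are smooth near the support. Hence, uniformly over the times $s$ that occur in the support of $g$,
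$$\rho_n^{-1}\theta_g(\gamma(s)+h\xi)\to g(s,E(s)^T\xi)$$
in $C^{l+1}$ on bounded sets of $\xi\in\mathbb R^d$. The limit has seminorm at most $\sup_s[g(s,\cdot)]_\beta<1$.

For any fixed $K$, the Hölder quotient of $\theta_g$ is thus eventually below one for all pairs at distance at most $Kh$. For the other pairs it is at most $CK^{-\alpha}$, since $\|\nabla^l\theta_g\|\le Ch^\alpha$. Taking $K$ large shows that $\theta_g\in\Theta_n$. The convergence of the fibers is Lemma 1 with $\tilde\theta=0$.

Next put $u_g(x)=\mu(x,\theta_g(x))-\mu(x,0)$. Then $\|u_g\|=O(\rho_n)$, and a change of variables gives $n\mathbb E\,u_g(X)^TI_fu_{g'}(X)\to\langle g,g'\rangle_\Omega$. Let
$$L_i=\frac{f(\xi_i-u_g(X_i))}{f(\xi_i)},\qquad W_i=2(\sqrt{L_i}-1),\qquad \eta_i=\ell(\xi_i)^Tu_g(X_i).$$
By (A2), translates of $\sqrt f$ are differentiable in $L_2$. Hence $n\mathbb E(W_1-\eta_1)^2\to0$ and $n\mathbb EW_1\to-\|g\|_\Omega^2/4$.

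The $\eta_i$ satisfy Lindeberg's condition, because $\|u_g\|\to0$ and $\mathbb E|\ell(\xi)|^2<\infty$. Expanding the logarithm gives
$$\sum\log L_i=\sum W_i-\tfrac14\sum W_i^2+o_P(1)=\sum\eta_i-\tfrac12\|g\|_\Omega^2+o_P(1).$$
The multivariate central limit theorem completes the proof. ∎

### 5.2 Main Lemmas

The first lemma cuts off a Hölder function at an arbitrarily small cost in its seminorm.

**Lemma 3.** *Let $K_0,\epsilon>0$. There is a smooth compactly supported $\chi:\mathbb R^k\to[0,1]$, equal to one on any prescribed ball, with the following property. If $[Q]_\beta\le1$ and $|\nabla^jQ(0)|\le K_0$ for $j\le l$, then $[\chi Q]_\beta\le1+\epsilon$.*

*Proof.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Put $\chi(y)=\chi_0(\eta\log|y|)$ and $y_0=e^{1/\eta}$, with $\eta$ so small that $y_0^\alpha\ge K_0$. In this proof $C$ depends on neither $\eta$ nor $K_0$.

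For $i\ge1$ we have $|\nabla^i\chi(y)|\le C\eta|y|^{-i}\mathbf 1\{|y|\ge y_0\}$. For $|y|\ge y_0$ and $j\le l$, Taylor's formula gives $|\nabla^jQ(y)|\le C|y|^{\beta-j}$. By Leibniz's rule, $\partial_e^l(\chi Q)=\chi\,\partial_e^lQ+\mathcal E$, where
$$|\mathcal E(y)|\le C\eta|y|^\alpha,\qquad |\nabla\mathcal E(y)|\le C\eta|y|^{\alpha-1}.$$
Let $|y'|\le|y|$. Use the second bound if $|y-y'|\le|y|/2$, and the first one otherwise. This gives $|\mathcal E(y)-\mathcal E(y')|\le C\eta|y-y'|^\alpha$.

With $y_1=\max(|y'|,y_0)$ we also have $|\partial_e^lQ(y')|\le Cy_1^\alpha$ and
$$|\chi(y)-\chi(y')|\le C\eta\log_+(|y|/y_1)\le C\eta\,(|y-y'|/y_1)^\alpha.$$
So the increment of $\chi\,\partial_e^lQ$ between $y$ and $y'$ is at most $(1+C\eta)|y-y'|^\alpha$. Take $\eta$ small. ∎

We next construct statistics in a tube around a preliminary fiber. Put $\tau_n=n^{-\beta/(2\beta+d)}\log^2n$, and note that $\tau_n^2=o(\rho_n)$. For now let $\tilde\theta\in\Theta_n$ be nonrandom, with $\sup_{G_0}|\theta-\tilde\theta|\le C\tau_n$.

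*Tube coordinates.* Define frames $\tilde E$ along $\tilde x$ as in Section 2.3, and put $\Psi(s,y)=\tilde x(s)+\tilde E(s)y$. The Jacobian of $\Psi$ is $j(s,y)=1-\tilde x''(s)^T\tilde E(s)y$.

On each fiber, $\Psi$ is injective for $|y|\le y_*$, with $y_*>0$ fixed. Indeed, suppose that $\Psi(s,y)=\Psi(s',y')$. Since $\tilde x$ is $C^1$-close to the embedding $\gamma$, we have $|s-s'|\le Cy_*$. Taking the inner product with $\tilde x'(s)$ then gives $(s'-s)(1+O(y_*))=0$.

Put
$$Q(s,y)=\rho_n^{-1}\theta(\Psi(s,hy)),\qquad m(t)=\int_0^tQ(s,0)\,ds.$$
For each $s$, the function $Q(s,\cdot)$ is a rescaled restriction of $\theta$ to a hyperplane. Hence $[Q(s,\cdot)]_\beta\le1$.

*Pseudo-observations.* Choose a bounded smooth $\psi$ with bounded derivatives and $\mathbb E\psi(\xi)=0$, close to $\ell$ in $L_2(f)$. Put $I_\psi=\mathbb E\psi(\xi)\ell(\xi)^T$. Integration by parts gives $\mathbb E\psi(\xi+u)=I_\psi u+O(|u|^2)$. For $X_i\in G_0$ define
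$$\zeta_i=\tilde\theta(X_i)+(\dot\mu^TI_\psi\dot\mu)^{-1}\dot\mu^T\psi\big(\Sigma^{-1/2}(X_i)Y_i-\mu\big),$$
with $\mu$ and $\dot\mu$ evaluated at $(X_i,\tilde\theta(X_i))$. These vectors are bounded. Uniformly on $G_0$,
$$\mathbb E(\zeta_i\mid X_i=x)=\theta(x)+O(\tau_n^2),\qquad p(x)^{-1}\mathbb E(\zeta_i\zeta_i^T\mid X_i=x)\to\Xi(x).\tag{9}$$
The second relation uses $\delta_n\to0$. The matrix $\Xi$ is continuous, and $\Xi(\gamma(s))\to\Omega(s)^{-1}$ uniformly as $\psi\to\ell$ in $L_2(f)$.

*Linear statistics.* Take a subsample of size $n'\ge n/\log n$. For a bounded measurable $\phi:S\times\mathbb R^k\to\mathbb R^q$ with bounded support, put
$$Z(\phi)=\frac1{n'\rho_nh^k}\sum_i\ \sum_{(s,y):\,\Psi(s,hy)=X_i}\frac{\langle\phi(s,y),\zeta_i\rangle}{p(X_i)\,j(s,hy)}.$$
The inner sum runs over the support of $\phi$ and has at most one term per fiber.

For each multi-index $\mathbf i$ of order at most $l$, fix a bounded kernel $\mathcal K_{\mathbf i}$ on the unit ball such that $\int\mathcal K_{\mathbf i}P=\partial^{\mathbf i}P(0)$ for all polynomials $P$ of degree at most $l$. Then
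$$\Big|\int\mathcal K_{\mathbf i}\,\phi-\partial^{\mathbf i}\phi(0)\Big|\le C[\phi]_\beta.\tag{10}$$
At the points $t=iT/n$, define each coordinate of $\hat m(t)$ by applying $Z$ to $\mathbf 1_{[0,t]}(s)\mathcal K_0(y)$ times the corresponding coordinate vector. Interpolate linearly between these points.

**Lemma 4.** *With the notation above, the following hold.*

*(a) $\mathbb EZ(\phi)=\iint\langle\phi,Q\rangle+o(1)\iint|\phi|$.*

*(b) If $n'/n\to\eta>0$, then $Z(\phi)-\mathbb EZ(\phi)$ converges in law to a centered normal variable with variance $\eta^{-1}\iint\phi^T\Xi(\gamma(s))\phi$. The variances converge too, and the convergence is joint for finitely many $\phi$.*

*(c) For every $\nu\ge2$, $\mathbb E\|\hat m-m\|^\nu\le C_\nu(n/n')^\nu$. If $n'\asymp n$, then $\limsup_n\mathbb E\operatorname{osc}(\hat m-m,\epsilon)^4\le C\epsilon$.*

*Proof.* Part (a) follows from (9), the change of variables $x=\Psi(s,hy)$, and $\tau_n^2=o(\rho_n)$.

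Suppose that $\phi$ is supported on one fiber, and write $Z(\phi)=\sum Z_i$. The same change of variables and $n\rho_n^2h^k=1$ give
$$n'\mathbb EZ_1^2=\frac n{n'}\Big(\iint\phi^T\Xi\phi+o(1)\Big),\qquad n'\mathbb E|Z_1|^\nu\le C\Big(\frac n{n'}\Big)^{\nu-1}\rho_n^{\nu-2}\iint|\phi|^\nu.\tag{11}$$
If $n'\asymp n$, then also $n'(\mathbb EZ_1)^2=O(h^k)$.

For large $n$, the tubes of different fibers overlap only where $s$ is in an arbitrarily small neighborhood of the finite set of crossing times. By the Cauchy–Schwarz inequality, their cross moments therefore vanish in the limit. Lyapunov's theorem and the Cramér–Wold device now give (b).

For (c), restrict the test function $\mathcal K_0$ to an interval of length $\epsilon$, and let $s_i$ be the time coordinate of $X_i$. Symmetrize and condition on the data. Order the $s_i$, and apply Lévy's and Khinchine's inequalities. Finally apply Rosenthal's inequality and (11). This gives
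$$\mathbb E\sup_t\Big|\sum_i\big(Z_i\mathbf 1\{s_i\le t\}-\mathbb EZ_i\mathbf 1\{s_i\le t\}\big)\Big|^\nu\le C\,\mathbb E\Big(\sum Z_i^2\Big)^{\nu/2}\le C\Big(\frac n{n'}\Big)^\nu\big(\epsilon^{\nu/2}+\epsilon\rho_n^{\nu-2}\big).$$
By (a) and (10), the bias is a Lipschitz function of $t$ with a bounded constant. Interpolating $m$ costs $O(1/(n\rho_n))=o(1)$. Taking $\epsilon=T$ proves the moment bound. Taking $\nu=4$ and summing over $O(1/\epsilon)$ intervals proves the oscillation bound. ∎

Define the one-step estimator
$$\check x=\tilde x+\tilde{\mathcal L}\Big(\rho_n\hat m-\int_0^\cdot\tilde\theta(\tilde x(s))\,ds\Big).$$
Put $\sigma_n=\tau_n^{(1-1/\beta)/2}$, which tends to zero at a polynomial rate. Lemma 1 gives
$$\check x-x_\theta=\rho_n\tilde{\mathcal L}(\hat m-m)+O\big(\tau_n^2+\sigma_n^2\|\tilde x-x_\theta\|\big).\tag{12}$$

**Lemma 5.** *There is an estimator $\tilde\theta\in\Theta_n$, based on $o(n)$ observations, such that*
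$$\sup_{G_0}|\tilde\theta-\theta|\le C\tau_n,\qquad \|\tilde x-x_\theta\|\le C\rho_n/\sigma_n$$
*outside an event whose probability is $O(n^{-\nu})$ for every $\nu$.*

*Proof.* Call events of such probability negligible. Fix a finite $1/n$-net of $\Theta_n$ for the uniform distance on $G_0$.

We start with a median-of-means estimate (Nemirovsky and Yudin, 1983). Take $\lceil\log^2n\rceil$ blocks of size $n_0=\lfloor n/\log^3n\rfloor$. In each block, estimate $BD(x,\theta(x))$ by a kernel average of $Y_i/p(X_i)$. Use a compactly supported kernel that reproduces polynomials of degree $l$, with bandwidth $n_0^{-1/(2\beta+d)}$. The root mean squared error is $O(n_0^{-\beta/(2\beta+d)})=o(\tau_n)$.

By Chebyshev's and Hoeffding's inequalities, outside a negligible event the coordinatewise medians have error $O(\tau_n)$ at all points of a grid of mesh $1/n$ in $G_0$. Let $\tilde\theta_0$ be the net point that fits the medians best in the maximum norm. By (A1) and (A3), the map $z\mapsto BD(x,z)$ is uniformly bi-Lipschitz near zero. Hence $\sup_{G_0}|\tilde\theta_0-\theta|\le C\tau_n$.

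Put $d_i=\rho_n/\sigma_n+\sigma_n^{2i}\tau_n$, and suppose that
$$\sup_{G_0}|\tilde\theta_i-\theta|\le C\tau_n,\qquad \|x_{\tilde\theta_i}-x_\theta\|\le Cd_i.$$
By Lemma 1 this holds for $i=0$. Compute $\check x$ from $\tilde\theta_i$ and $\lceil n/\log n\rceil$ fresh observations. By Lemma 4(c) and Markov's inequality, $\|\hat m-m\|\le1/\sigma_n$ outside a negligible event. Then (12) gives $\|\check x-x_\theta\|\le Cd_{i+1}$.

Let $\tilde\theta_{i+1}$ minimize
$$\tau_n^{-1}\sup_{G_0}|\vartheta-\tilde\theta_i|+d_{i+1}^{-1}\|x_\vartheta-\check x\|$$
over the net points $\vartheta$. The net point closest to $\theta$ gives a bounded value. So the induction hypothesis holds for $i+1$, with a larger constant. After a number of steps that depends only on $\beta$ and $d$, we have $d_i\le2\rho_n/\sigma_n$. ∎

From now on $\tilde\theta$ is this estimator, and $\check x$ is computed from a disjoint subsample of size $n'\asymp n$. On the event of Lemma 5, (12) becomes
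$$(\check x-x_\theta)/\rho_n=\tilde{\mathcal L}(\hat m-m)+o(1).\tag{13}$$
Off that event, the left side is bounded by a power of $n$, because the $\zeta_i$ are bounded. Thus $(\check x-x_\theta)/\rho_n$ has bounded moments of all orders. By Lemma 4(c) and the definition of $\tilde{\mathcal L}$, it is also asymptotically equicontinuous in probability.

### 5.3 Proofs of Theorems

#### 5.3.1 Proof of Theorem 1

**Lower bound.** By (7) we may assume that $w$ is truncated. Let $\pi$ be a prior on a finite set $F$ of regular functions, and let $(L_{g,n})_{g\in F}$ be the likelihood ratios of Lemma 2. By that lemma and the uniform continuity of $w$, the Bayes risk over $(\theta_g)_{g\in F}$ is at least
$$\mathbb E_0\inf_u\sum_{g\in F}\pi_gL_{g,n}\,w(u-\Lambda g)-o(1).$$
The infimum is a nonnegative Lipschitz function of the likelihood ratios. So the lower limit of this expression is at least the Bayes risk of $\pi$ in (2).

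For a finite parameter set, the largest Bayes risk equals the minimax risk (Ferguson, 1967, Section 2.9). Taking suprema over $\pi$ and $F$ gives the lower bound $\mathfrak R(w)$. The moment bounds for $\check x$ then show that $\mathfrak R(w)<\infty$.

The pair $\{g,-g\}$ gives $\mathfrak R(w)\ge w_0(\|\Lambda g\|_*)\bar\Phi(\|g\|_\Omega)$. The rescaling $g\mapsto\tau^\beta g(s,y/\tau)$ preserves $\mathcal G$ and multiplies $\Lambda g$ by $\tau^\beta$. This proves the assertion about positivity.

**Upper bound.**

*Step 1: reduction to truncated losses.* Put $\mathsf e=\|\check x-x_\theta\|_*/\rho_n$. Given any estimator $\hat x$, replace it by $\check x$ when $\|\hat x-\check x\|_*>2K\rho_n$.

If $\mathsf e\le K$, the new normalized error is at most the minimum of the old one and $3K$. If $\mathsf e>K$, it is at most $3\mathsf e$. So the new risk is at most the $w_{3K}$-risk of $\hat x$ plus $\mathbb E\,w_0(3\mathsf e)\mathbf 1\{\mathsf e>K\}$. The last term tends to zero as $K\to\infty$, uniformly in $n$. By (7), it suffices to treat a truncated loss $w$.

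*Step 2: averaging along the fibers.* Fix $\epsilon>0$. Choose $\lambda\in(0,1)$ such that $\sup_u|w(u/\lambda)-w(u)|\le\epsilon$. After computing $\tilde\theta$, split the remaining data into an auxiliary sample of size $\sim\eta n$ and a main sample of size $\sim(1-\eta)n$. Choose $\eta$ and $\psi$ such that
$$(1-\eta)^{-1}\Xi(\gamma(s))\le\lambda^{-1/2}\Omega(s)^{-1}.$$
We condition on $\tilde\theta$ and work on the event of Lemma 5. The statistics $\hat m$ and $\check x$ are computed from the main sample.

Divide each copy of $[0,T]$ into $J$ equal intervals. A bar denotes averaging in $s$ over these intervals, and $P_J$ denotes linear interpolation at their endpoints. By convexity $[\bar Q(s,\cdot)]_\beta\le1$. Also $\Lambda\bar Q=\mathcal LP_Jm$.

Given an estimator $\hat u$ of $\Lambda\bar Q$, put $\hat x=\check x+\rho_n(\hat u-\mathcal LP_J\hat m)$. By (13),
$$(\hat x-x_\theta)/\rho_n=(\hat u-\Lambda\bar Q)+(\tilde{\mathcal L}-\mathcal LP_J)(\hat m-m)+o(1).\tag{14}$$
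We have $\tilde{\mathcal L}\to\mathcal L$, and $\|(\mathrm{Id}-P_J)(\hat m-m)\|\le\operatorname{osc}(\hat m-m,T/J)$. By Lemma 4(c), we can fix $J$ so large that the last two terms of (14) asymptotically add at most $\epsilon$ to the risk. We also take $J$ so large that $\Omega^{-1}\le\lambda^{-1/2}\bar\Omega^{-1}$. Then
$$(1-\eta)^{-1}\Xi(\gamma(s))\le\lambda^{-1}\bar\Omega(s)^{-1}.\tag{15}$$
It remains to estimate $\Lambda\bar Q$.

*Step 3: reduction to a compact set.* On each of the intervals, estimate the Taylor coefficients of $\bar Q(s,\cdot)$ at $y=0$ up to order $l$. To do so, apply $Z$ on the auxiliary sample to $\mathcal K_{\mathbf i}(y)$ times the normalized indicator of the interval, coordinate by coordinate. Let $\hat P(s,\cdot)$ be the resulting polynomial.

By (10) and Lemma 4, the coefficient errors have bounded means and variances. So there is a $K_0$ such that, with probability at least $1-\epsilon$, all derivatives of $\bar Q-\hat P$ at $y=0$ up to order $l$ are bounded by $K_0$. We condition on the auxiliary sample and work on this event.

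Subtracting a polynomial of degree $l$ does not change the seminorm. Choose $\chi$ by Lemma 3, with $\chi(0)=1$ and with $1/\lambda$ in place of $1+\epsilon$. Then
$$g=\lambda\chi\,(\bar Q-\hat P)\in\mathcal G,\qquad \Lambda g=\lambda(\Lambda\bar Q-\Lambda\hat P).$$

All such $g$ are constant in $s$ on each interval, have a common compact support, and are uniformly bounded and Lipschitz in $y$. They therefore lie in a fixed totally bounded set of piecewise constant functions in $\mathcal G$. Choose a finite net $F$ in this set, so fine that (8) is at most $\epsilon$ for every $g$ and some $g'\in F$.

Let $\phi_1,\phi_2,\dots$ be a $\langle\cdot,\cdot\rangle_\Omega$-orthonormal basis of the span of $F$. For the family $F$ in (2), the vector $(\iint\phi_i^T\Omega\,d\mathbb Y)_i$ is sufficient. Under any $g$ its law is
$$N\big((\langle\phi_i,g\rangle_\Omega)_i,\ \mathrm{Id}\big).\tag{16}$$
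By (3), some rule $u^*$ based on this vector has risk at most $\mathfrak R(w)+\epsilon$ on $F$. By (8), its risk is at most $\mathfrak R(w)+2\epsilon$ at each of our functions $g$.

*Step 4: reproducing the law (16) from the data.* From the main sample compute
$$z_i=Z(\lambda\chi\bar\Omega\phi_i)-\iint\langle\lambda\chi\bar\Omega\phi_i,\hat P\rangle.$$
Both $\phi_i$ and $g$ are constant in $s$ on each interval. Lemma 4(a) therefore gives
$$\mathbb Ez_i=\iint\phi_i^T\bar\Omega g+o(1)=\langle\phi_i,g\rangle_\Omega+o(1).$$
By Lemma 4(b), the centered vector converges in law to $N(0,\Gamma)$, where $\Gamma$ is known and nonrandom. For $\phi=\sum v_i\phi_i$, inequality (15) yields
$$v^T\Gamma v=\frac{\lambda^2}{1-\eta}\iint\chi^2\phi^T\bar\Omega\,\Xi\,\bar\Omega\phi\le\lambda\iint\phi^T\bar\Omega\phi=\lambda|v|^2.$$

Add to $z$ an independent $N(0,\mathrm{Id}-\Gamma)$ vector, and call the sum $z^*$. The added noise is nondegenerate, so the densities of the centered sums converge pointwise. By Scheffé's lemma, the total variation distance between the law of $z^*$ and (16) tends to zero. The argument applies along every sequence of parameters and conditioning values, so the convergence is uniform.

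Finally put $\hat u=\Lambda\hat P+u^*(z^*)/\lambda$. Then $\hat u-\Lambda\bar Q=(u^*(z^*)-\Lambda g)/\lambda$. Collecting the errors in (14), we obtain
$$\limsup_n\sup_{\theta\in\Theta_n}\mathbb E_\theta\,w\big((\hat x-x_\theta)/\rho_n\big)\le\mathfrak R(w)+(4+\|w\|)\epsilon.$$
Since $\epsilon$ is arbitrary, the proof is complete. ∎

#### 5.3.2 Proofs of Theorem 2 and Corollary 1

We work on the $r$-th fiber and write $\mathcal C=\mathcal C_r$. The target is $\int c(s)^Tg(s,0)\,ds$. Put $H=(|c|/(\mathcal C\omega))^{1/(\beta+k)}$. The definition of $\mathcal C$ gives
$$\int|c|H^\beta ds=\mathcal C,\qquad \int\omega H^{2\beta+k}ds=1.\tag{17}$$
For a scalar function $\phi$ define
$$\iota\phi(s,y)=H(s)^\beta\,\phi\big(y/H(s)\big)\,\frac{c(s)}{|c(s)|},$$
with $\iota\phi=0$ where $c=0$. By (17) and the eigenvector condition, $\iota$ is an isometry from $L_2(\mathbb R^k)$ into the space with inner product $\langle\cdot,\cdot\rangle_\Omega$. A change of variables shows that its adjoint is
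$$\iota^*g(y)=\mathcal C^{-1}\int c(s)^Tg(s,H(s)y)\,ds.$$

If $\phi\in\mathcal H$ has compact support, then $\iota\phi\in\mathcal G$, and its target is $\mathcal C\phi(0)$. Since $\iota$ preserves inner products, every finite family of such $\phi$ defines the same decision problem as its image. By Lemma 3, any $\phi\in\mathcal H$ is approximated, in $L_2$ and at the origin, by compactly supported members $\chi\phi/(1+\epsilon)$ of $\mathcal H$. Apply this on all $R$ fibers, and use (7) and (8), which hold equally in the scalar problem. We find that $\mathfrak R(w)$ is at least the value in the theorem.

Conversely, let $g\in\mathcal G$. By (17),
$$[\iota^*g]_\beta\le\mathcal C^{-1}\int|c|H^\beta ds=1,$$
so $\iota^*g\in\mathcal H$. The target of $g$ equals $\mathcal C\,\iota^*g(0)$. The process $\phi\mapsto\iint(\iota\phi)^T\Omega\,d\mathbb Y$ is a standard white noise observation of $\iota^*g$, and these observations are independent across fibers. So any rule for the scalar problems gives a rule for (2) with the same risk. This proves the reverse inequality.

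Under squared error the value is additive over the fibers. Coordinatewise rules give the upper bound and product priors give the lower bound. This proves Theorem 2. ∎

For Corollary 1 we follow Donoho and Liu (1991) and Donoho (1994). By (10), $A_*<\infty$. By scaling,
$$\sup\{\phi(0):\phi\in\mathcal H,\ \|\phi\|_2\le z\}=A_*z^\kappa.$$
Fix $z$, and put $b_0=(1-\kappa)A_*z^\kappa$ and $s_0=\kappa A_*z^{\kappa-1}$. Concavity gives $\phi(0)\le b_0+s_0\|\phi\|_2$ on $\mathcal H$.

Apply the minimax theorem to $\phi(0)-\int\mathcal K\phi$, with $\mathcal K$ in the weakly compact ball $\|\mathcal K\|_2\le s_0$. Since $\mathcal H$ is convex and symmetric, we obtain a linear estimator with absolute bias at most $b_0$ and standard deviation at most $s_0$. Its error exceeds $A_*z^\kappa$ with probability at most $\bar\Phi(z)+\bar\Phi((2-\kappa)z/\kappa)$.

In the other direction, take $\phi\in\mathcal H$ with $\phi(0)>A_*z^\kappa$ and $\|\phi\|_2$ arbitrarily close to $z$. The pair $\pm\phi$ gives the lower bound $\bar\Phi(z)$. Both bounds are continuous in $z$. We may therefore place the indicator loss between continuous losses and apply Theorems 1 and 2.

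For squared error take $z^2=\kappa/(1-\kappa)$. Then $b_0^2+s_0^2=A_*^2\kappa^\kappa(1-\kappa)^{1-\kappa}$, which is the upper bound. The minimax quadratic risk for a unit variance normal mean in $[-z,z]$ is at least $0.8z^2/(1+z^2)$ (Donoho, Liu and MacGibbon, 1990). Apply this to finite nets of the segment $\{t\phi:|t|\le1\}$ to obtain the lower bound. ∎

#### 5.3.3 Proof of Theorem 3

Put $\mathfrak l(u)=(\langle e_r,u_r(t_r)\rangle)_{r\le R}$. Let $t'$ minimize $\varphi\circ\check x_r$, and let $t''$ minimize $\varphi\circ x_{\theta,r}$. Both tend to $t_r$ in probability. The $r$-th coordinate of $\mathfrak m(\check x)-\mathfrak m(x_\theta)$ lies between the values of $\varphi\circ\check x_r-\varphi\circ x_{\theta,r}$ at $t'$ and at $t''$.

The mean value theorem and the equicontinuity noted after (13) give, uniformly in $\theta$,
$$\mathfrak m(x_\theta)-\mathfrak l(x_\theta)=\mathfrak m(\check x)-\mathfrak l(\check x)+o_P(\rho_n).$$
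Adding or subtracting the statistic $\mathfrak m(\check x)-\mathfrak l(\check x)$ thus converts an estimator of $\mathfrak l(x_\theta)$ into one of $\mathfrak m(x_\theta)$, and conversely. The error changes by $o_P(\rho_n)$. For truncated losses, the claim now follows from Theorem 1.

For a general loss, the lower bound follows from (7). The upper bound follows from Step 1 of Section 5.3.1 with $\mathfrak m(\check x)$ in place of $\check x$, since $\mathfrak m$ is Lipschitz. ∎

## Bibliography

Banerjee, C. (2020). *Minimax Lower Bounds in High Order Tensor Models with Applications to Neuroimaging.* Ph.D. dissertation, Michigan State University.

Banerjee, C., Sakhanenko, L., Zhu, D. C. (2023). Global rate optimality of integral curve estimators in high order tensor models. *Theory Probab. Appl.* 68, 250–266.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

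Carmichael, O., Sakhanenko, L. (2015). Estimation of integral curves from high angular resolution diffusion imaging (HARDI) data. *Linear Algebra Appl.* 473, 377–403.

Chang, X., Hu, Q., Mostajeran, C. (2026). Sampling design and confidence tubes for integral curves on Riemannian manifolds. arXiv:2611.00771.

Chen, X., Gao, W. Y. (2025). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Donoho, D. L., Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* 19, 668–701.

Donoho, D. L., Liu, R. C., MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18, 1416–1437.

Donoho, D. L., Low, M. G. (1992). Renormalization exponents and optimal pointwise rates of convergence. *Ann. Statist.* 20, 944–970.

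Ferguson, T. S. (1967). *Mathematical Statistics: A Decision Theoretic Approach.* Academic Press.

Koltchinskii, V., Sakhanenko, L., Cai, S. (2007). Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging. *Ann. Statist.* 35, 1576–1607.

Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer.

Nemirovsky, A. S., Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Oh, S., Sakhanenko, L. (2026). Simultaneous inference for integral curves of noisy vector fields under geometric dependence. arXiv:2612.15854.

Sakhanenko, L. (2010). Lower bounds for accuracy of estimation in diffusion tensor imaging. *Theory Probab. Appl.* 54, 168–177.

Sakhanenko, L. (2011). Global rate optimality in a model for diffusion tensor imaging. *Theory Probab. Appl.* 55, 77–90.

Young, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
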